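# Learned Importance Weights and the Round Complexity of Convex Federated Learning under Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting in federated learning (FL) uses the ratio of the pooled test distribution to each client's training distribution. We determine how many communication rounds it takes to minimize the overall test risk when this ratio is unknown and no examples are shared. We consider convex losses with bounded linearization error in unrestricted dimension. Each client has exact first-order oracles for its own training and test distributions, and a dimension-free query budget.

We give a formula for the minimax number of rounds under every bound on the intra-client shift and every tail bound on the ratio that admits values up to 512. The formula is tight up to universal constant factors in the rounds and the accuracy. It is attained by a method that learns weights from linearization errors and needs neither a ratio model nor an estimate of the largest ratio. A second formula, equally tight, covers all methods that see only local risks and their gradients. For ratios at most $B\ge512$ and arbitrary intra-client shift, small error $\epsilon$ takes order $(\log B)/\epsilon$ rounds with learned weights and order $B/\epsilon$ without them.

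## 1 Introduction

In FL, several clients train one model while their examples stay where they are (McMahan et al., 2017). Ramezani-Kebrya et al. (2023) point out that two shifts are then present at once. Clients differ from each other, and each client's test data differ from its training data. The goal is a small average test risk.

Their method, FTW-ERM, weights the examples of client $k$ in proportion to the ratio $r_k$ of the pooled test density to the client's training density. With exact weights, one client that covers the test data can minimize the overall risk alone. To obtain the weights, however, the clients pool unlabelled test examples, fit a ratio model, and estimate $\sup r_k$. Their alternative, FITW-ERM, uses only each client's own test-to-train ratio. It shares no examples, but it leaves the clients with different objectives that must be reconciled by communication.

This raises three questions: 1) can useful cross-client weights be learned from ordinary FL messages; 2) how many rounds are needed, as a function of the two shifts; 3) how much does cross-client weighting gain over the best method that does without it?

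We answer all three for convex losses, in the oracle model of Section 2. Table 1 gives four instances of the answer. Here $Q$ is the pooled test distribution, and an *unweighted* protocol is one that treats the local training and test risks as black boxes.

**Table 1.** Minimax rounds for expected excess test risk $\epsilon\le 2^{-11}$, with $B\ge512$ and $\beta>0$. Entries are tight up to constants, which are universal in the first two rows and depend on $B,\beta$ in the last two.

| Bound on the ratios | Intra-client shift | All protocols | Unweighted protocols |
|---|---|---|---|
| $r_k\le B$ | arbitrary | $(\log B)/\epsilon$ | $B/\epsilon$ |
| $r_k\le B$ | none | $\min\{B,1/\epsilon\}\,(1+\lvert\log (B\epsilon)\rvert)$ | $B\log(1/\epsilon)$ |
| $Q(r_k>t)\le (B/t)^\beta$ | arbitrary | $1/\epsilon$ | $\epsilon^{-1-1/\beta}$ |
| $Q(r_k>t)\le (B/t)^\beta$ | none | $\epsilon^{-1/(1+\beta)}$ | $\epsilon^{-1/\beta}$ |

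### 1.1 Technical challenges and contributions

There are three obstacles.

1) A local risk can serve as a mirror map for the global one, but the usual analysis pays for $\sup r_k$, which may be infinite. Changing the weights changes the mirror map and breaks the telescoping argument.

2) Without strong convexity, a small excess risk does not bring the iterate close to a minimizer, so the standard restart argument fails.

3) When supports overlap, every client sees the kinds of examples that the others hold. A lower bound must survive every reweighting of these examples and must respect an arbitrary prescribed tail of the ratio.

Our contributions are as follows.

- **An algorithm.** The weight of a training example is multiplied by one plus half of the linearization error it has just incurred. The cost of changing the mirror map is then absorbed by a negative term in the descent inequality. Restarting at a random client overcomes the second obstacle.
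- **A characterization.** The algorithm is minimax optimal, up to universal constants in the rounds and the accuracy, for every shift profile of Definition 1 (Theorems 1 and 2). It adapts to the unknown tail of the ratio. The lower bound hides a path in a randomly pruned tree.
- **The value of weighting.** The same theorems characterize unweighted protocols. The gain from learned weights is therefore determined for every profile, and it can be exponential in the size of the shift.

### 1.2 Related work

**Federated optimization.** Heterogeneity is usually measured through local gradients or Hessians (Shamir et al., 2014; Karimireddy et al., 2020). Recent sharp analyses under Hessian similarity include Patel et al. (2026) and Tovmasyan et al. (2026). Arjevani and Shamir (2015) prove an $\Omega(1/\epsilon)$ round bound for unrelated Lipschitz convex functions, under a structural restriction on the algorithm. They leave open what relatedness can achieve without smoothness. We measure relatedness through the distributions, and our round bounds involve no smoothness constant.

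**Local losses as mirror maps.** The closest algorithms are DANE (Shamir et al., 2014) and statistical preconditioning (Hendrikx et al., 2020). Their mirror maps are fixed, and can be analyzed through relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Our one-step inequality is the standard one from this literature. Our unweighted upper bound is essentially that analysis with restarts, and serves as a benchmark. Dragomir et al. (2022) show that span-restricted Bregman methods cannot be accelerated in general. Their oracle does not expose individual examples, which are the source of our improvement.

**Importance weighting.** Weighting under covariate shift goes back to Shimodaira (2000), and Cortes et al. (2010) bound its statistical error. Wang and Shah (2020) and Gu et al. (2026) reduce the statistical cost of estimated nuisance functions. These works count samples, whereas we count rounds. Multiplicative reweighting of examples comes from boosting (Freund and Schapire, 1997), and Ullman (2015) drives it by gradients to answer convex minimization queries privately. Growing a regularizer in response to observed errors is the idea of AdaGrad (Duchi et al., 2011).

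**Oracle lower bounds.** Our model strengthens the oracles of the intermittent communication model of Woodworth et al. (2018). Revealing one layer of an instance per round follows Nemirovski (1994) and Diakonikolas and Guzmán (2020). Alternating the layers between two parties is pointer chasing (Nisan and Wigderson, 1993).

**Notation.** We write $Pf=\int f\,dP$, $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The symbol $\asymp$ denotes equality up to constant factors, and $\min\emptyset=\infty$.

## 2 Covariate shift and communication in FL

### 2.1 Problem setting

Client $k\in[K]$ has a training distribution $P_k$ and a test distribution $Q_k$ over examples $z$. Let $Q=\frac1K\sum_kQ_k$. On a compact convex set $\mathcal W\subset\mathbb R^d$, the clients minimize
$$F(\mathbf w)=Q\,\ell(\mathbf w,\cdot).$$
Fix a minimizer $\mathbf w^*$ and let $F^*=F(\mathbf w^*)$. The linearization error of an example is
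$$D_z(\mathbf u,\mathbf w)=\ell(\mathbf u,z)-\ell(\mathbf w,z)-\langle\nabla\ell(\mathbf w,z),\mathbf u-\mathbf w\rangle .$$
We drop the subscript when integrating over $z$.

**Assumption 1 (Losses).** Each $\ell(\cdot,z)$ is convex and continuously differentiable. Values and gradients are measurable and uniformly bounded on $\mathcal W$. There is a finite $L$ such that, for all $z$, all $\mathbf u,\mathbf w\in\mathcal W$ and all $\tau\in[0,1]$,
$$D_z(\mathbf u,\mathbf w)\le1,\qquad D_z(\mathbf w+\tau(\mathbf u-\mathbf w),\mathbf w)\le L\tau^2/2 .$$

The first inequality fixes the scale. It holds if, in some norm, the Lipschitz constant times the diameter of $\mathcal W$ is at most $1/2$. The constant $L$ will affect only local computation.

### 2.2 Measuring the two shifts

Let $r_k=dQ/dP_k$, with $r_k=\infty$ on the part of $Q$ that is singular to $P_k$. Under covariate shift, $r_k$ depends only on the covariate and equals the FTW-ERM ratio divided by $K$.

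**Definition 1 (Shift profile).** A profile $(\rho,\psi)$ consists of a random variable $\rho$ with values in $[512,\infty]$ and a concave nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(x)\ge x$. A federation obeys the profile if, for every $k$,
$$Q(r_k>t)\le\Pr(\rho>t)\qquad\text{for all }t\ge0, \tag{2.1}$$
$$P_kf\le\psi(Q_kf)\qquad\text{for all measurable } f \text{ with values in }[0,1]. \tag{2.2}$$

Condition (2.1) says how well each client's training data cover the pooled test data. The constant 512 means only that ratios up to 512 are always admitted.

Condition (2.2) bounds the intra-client shift and involves only one client's distributions. The choice $\psi(x)=x$ means $P_k=Q_k$. The choice $\psi(x)=\min\{1,Ax\}$ means $P_k\le AQ_k$. The choice $\psi\equiv1$ imposes nothing. We write
$$\kappa(x)=\psi(x)/x,$$
which is nonincreasing and at least 1.

### 2.3 Communication, computation, and privacy

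**Definition 2 (Protocols).** In each of $R$ rounds, every client makes at most $T$ adaptive queries. All information is then shared among the clients. After the last round the protocol outputs $\hat{\mathbf w}\in\mathcal W$. Protocols may be randomized.

A query appends a point of $\mathcal W$ to the client's list $\mathbf w_1,\mathbf w_2,\dots$ It returns the joint law, under $P_k$ and under $Q_k$, of
$$\frac{dQ_k}{dP_k}(z)\quad\text{and}\quad\big(\ell(\mathbf w_i,z),\nabla\ell(\mathbf w_i,z)\big)_i .$$
In an *unweighted* protocol, a query at $\mathbf w$ returns only the means of $\ell(\mathbf w,z)$ and $\nabla\ell(\mathbf w,z)$ under $P_k$ and under $Q_k$.

The first oracle can simulate drawing examples, revisiting them, and weighting them by any function of their observed losses and gradients. The second covers full-batch FedAvg, SCAFFOLD and DANE with first-order local solvers, applied to the ERM or FITW-ERM objectives. Both let a client evaluate its own test risk. This corresponds to an exact local ratio in FITW-ERM, or to labelled validation data.

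Fix $K$ and a profile. Let $R^*(\epsilon)$ be the least $R$ with the following property. For every $L$ there is a finite $T$ such that, for every $d$ and $\mathcal W$, some protocol with $R$ rounds and budget $T$ has $\mathbb EF(\hat{\mathbf w})-F^*\le\epsilon$ on all federations that satisfy Assumption 1 and obey the profile. Define $R_0^*(\epsilon)$ in the same way for unweighted protocols.

Our lower bounds allow messages of any size. Our algorithm sends one vector and one scalar per client per round. It transmits no examples, although we claim no formal privacy guarantee.

## 3 Learning the weights from linearization errors

One client, the leader, uses its weighted training risk as a mirror map.

> **Algorithm 1.** Run$(k,\mathbf v,\lambda,n,\eta)$
>
> Set $\mathbf w_1=\mathbf v$ and $\omega_1(z)\equiv4\lambda$. For $t=1,\dots,n$:
>
> 1. Leader $k$ forms $f_t(\mathbf w)=\langle\nabla F(\mathbf w_t),\mathbf w\rangle+P_k[\omega_tD(\mathbf w,\mathbf w_t)]$ and finds $\mathbf w_{t+1}\in\mathcal W$ with
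> $$\max_{\mathbf u\in\mathcal W}\langle\nabla f_t(\mathbf w_{t+1}),\mathbf w_{t+1}-\mathbf u\rangle\le\eta. \tag{3.1}$$
> 2. With $\phi_t(z)=D_z(\mathbf w_{t+1},\mathbf w_t)$, it sets $\omega_{t+1}=\omega_t(1+\phi_t/2)$.
> 3. It announces $\mathbf w_{t+1}$ and $P_k[\omega_t\phi_t]$. All clients return their test risk and its gradient at $\mathbf w_{t+1}$.
>
> Return the iterates and $\Gamma=\frac1n\sum_{t=1}^n\big(Q\phi_t-\tfrac12P_k[\omega_t\phi_t]\big)$.

The unweighted variant keeps $\omega_t\equiv4\lambda$. The number $\Gamma$ is observable, because
$$Q\phi_t=F(\mathbf w_{t+1})-F(\mathbf w_t)-\langle\nabla F(\mathbf w_t),\mathbf w_{t+1}-\mathbf w_t\rangle .$$
It certifies the quality of a run, and so replaces an estimate of $\sup r_k$.

> **Algorithm 2.** Restarts with a random leader
>
> Choose any $\mathbf v_0\in\mathcal W$. For $s=1,\dots,\lceil\log_2(1/\epsilon)\rceil$:
>
> 1. Set $\Delta=2^{-s-2}$ and draw $k$ uniformly from $[K]$.
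> 2. For $m=1,2,4,\dots$, call Run$(k,\mathbf v_{s-1},m/\kappa(\Delta),16m,\Delta)$, until a run has $\Gamma\le\Delta$.
> 3. In that run, draw $t$ uniformly from $[16m]$. Set $\mathbf v_s=\mathbf w_t$ and $\hat{\mathbf w}=\mathbf w_{t+1}$.
>
> Output the last $\hat{\mathbf w}$.

Algorithm 2 uses $\psi$ but not $\rho$. Its weights need not approach $r_k$, since they grow only where the loss departs from its linearization along the trajectory.

## 4 Theoretical guarantees

Lemmas 1 and 2 are proved in Appendix A, Theorem 1 in Appendix B, Theorem 2 in Appendix C, and the corollaries in Appendix D. Assumption 1 is in force throughout.

### 4.1 Guarantees for one run

**Lemma 1 (Descent).** Both variants of Algorithm 1 satisfy
$$\frac1n\sum_{t=1}^n\Big[F(\mathbf w_{t+1})-F^*+QD(\mathbf w^*,\mathbf w_t)\Big]\le\frac{4\lambda}{n}P_kD(\mathbf w^*,\mathbf v)+\Gamma+\eta .$$

**Lemma 2 (The weights catch up).** Let $\nu$ be a finite measure and $r=d\nu/dP_k\in[0,\infty]$. The weighted variant satisfies
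$$\sum_{t=1}^n\Big(\nu\phi_t-\tfrac12P_k[\omega_t\phi_t]\Big)\le\int\min\Big\{n,\ \tfrac52\log_+\frac r\lambda\Big\}\,d\nu .$$

An example that is underweighted by a factor $r/\lambda$ thus causes total error of order $\log(r/\lambda)$, however long the run is. With fixed weights, it can cause error at every step.

### 4.2 Minimax rounds and the benefit of weighting

For $0<\Delta<1$, define, with $n$ ranging over the positive integers,
$$N(\Delta)=\min\Big\{n:\ \mathbb E\min\Big\{1,\ \frac1n\log_+\frac{\rho\,\kappa(\Delta)}n\Big\}\le\Delta\Big\},$$
$$N_0(\Delta)=\min\big\{n:\ \Pr\big(\rho\,\kappa(\Delta)>n\big)\le\Delta\big\}.$$
These measure the cost of halving the error at level $\Delta$. Summing over levels gives
$$\mathcal R(\epsilon)=\sum_{s\ge1:\,2^{-s}\ge\epsilon}N(2^{-s}),\qquad \mathcal R_0(\epsilon)=\sum_{s\ge1:\,2^{-s}\ge\epsilon}N_0(2^{-s}).$$

**Theorem 1 (Upper bound).** Let $\epsilon\le1/2$ and $\mathcal R(\epsilon/8)<\infty$. On every federation that obeys the profile, Algorithm 2 has $\mathbb EF(\hat{\mathbf w})-F^*\le\epsilon$. It uses at most $129\,\mathcal R(\epsilon/8)$ rounds, with a budget $T=O(1+LN(\epsilon/8)/\epsilon)$. The same holds for the unweighted variant with $\mathcal R_0,N_0$ in place of $\mathcal R,N$.

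**Theorem 2 (Minimax round complexity).** For every $K\ge2$, every profile, and every $0<\epsilon\le1/2$,
$$2^{-9}\,\mathcal R(2^{10}\epsilon)\ \le\ R^*(\epsilon)\ \le\ 129\,\mathcal R(\epsilon/8),$$
$$2^{-9}\,\mathcal R_0(2^{10}\epsilon)\ \le\ R_0^*(\epsilon)\ \le\ 129\,\mathcal R_0(\epsilon/8).$$
Infinite values are allowed. The lower bounds hold already when $\mathcal W$ is a probability simplex of sufficiently large dimension.

**Corollary 1.** For every $K\ge2$, the entries of Table 1 are the orders of $R^*(\epsilon)$ and $R_0^*(\epsilon)$.

**Remark 1.**

1) The two shifts multiply: they enter only through $\rho\,\kappa(\Delta)$. The number of clients does not enter.

2) Unweighted protocols pay for a quantile of this product. Learned weights replace the indicator that the product exceeds $n$ by the logarithm of the excess factor, divided by $n$ and capped at 1.

3) Training examples outside the test support are harmless to exact importance weighting, which gives them weight zero. They are costly for communication. A profile with $\psi(0)>0$ admits a fixed fraction of such examples, and then $R^*(\epsilon)$ is at least of order $1/\epsilon$, even for bounded ratios (see (D.1)).

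4) Coverage is necessary. If $\Pr(\rho=\infty)>2^{11}\epsilon$, then $R^*(\epsilon)=\infty$.

### 4.3 One well-covering client, and finite samples

The next result needs no profile and concerns only the leader.

**Corollary 2.** Run Algorithm 1 with $\lambda=1$ and $\eta=1/n$, and let $\bar{\mathbf w}=\frac1n\sum_t\mathbf w_{t+1}$.

(a) We have
$$F(\bar{\mathbf w})-F^*\le\frac{6+\frac52\mathrm{KL}(Q\,\|\,P_k)}n .$$

(b) Suppose that $r_k\le B$. Suppose also that the class $\mathcal D$, consisting of the constant 1 and the functions $z\mapsto D_z(\mathbf u,\mathbf w)$, has pseudo-dimension at most $d_{\mathcal D}$, where $d_{\mathcal D}\ge1$. Replace $P_k$ and each $Q_l$ by the empirical distribution of $n^{\rm tr}\ge2$ independent labelled examples from it, and let $\hat F$ be the pooled empirical test risk. With probability at least $1-\delta$,
$$\hat F(\bar{\mathbf w})-\min_{\mathcal W}\hat F\le C\Big(\frac{\log(2B)}n+\frac{B\,(d_{\mathcal D}\log n^{\rm tr}+\log(K/\delta))}{n^{\rm tr}}\Big),$$
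where $C$ is universal.

The leader's sample size enters at order $1/n^{\rm tr}$, up to a logarithm. Its examples supply only the mirror map, while the gradient comes from the whole federation.

## 5 Conclusions and future work

For convex losses in unrestricted dimension, the tail of the FTW-ERM ratio and the intra-client shift determine the minimax number of rounds up to universal constants in the rounds and the accuracy. The optimal method never estimates the ratio, yet its weights can reduce the dependence on the largest ratio from linear to logarithmic. It remains to find the corresponding formula for a fixed geometry, such as the Euclidean ball, and for noisy test gradients or partial participation.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $h_t(\mathbf w)=P_k[\omega_t\ell(\mathbf w,\cdot)]$ and $D_t(\mathbf u,\mathbf w)=P_k[\omega_tD(\mathbf u,\mathbf w)]$. Then
$$\nabla f_t(\mathbf w)=\nabla F(\mathbf w_t)+\nabla h_t(\mathbf w)-\nabla h_t(\mathbf w_t).$$
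Expanding the definitions gives two identities:
$$\langle\nabla F(\mathbf w_t),\mathbf w_{t+1}-\mathbf w^*\rangle=F(\mathbf w_{t+1})-F^*+QD(\mathbf w^*,\mathbf w_t)-Q\phi_t,$$
$$\langle\nabla h_t(\mathbf w_{t+1})-\nabla h_t(\mathbf w_t),\mathbf w^*-\mathbf w_{t+1}\rangle=D_t(\mathbf w^*,\mathbf w_t)-D_t(\mathbf w^*,\mathbf w_{t+1})-P_k[\omega_t\phi_t].$$
By (3.1), the first quantity is at most the second plus $\eta$.

In both variants, $0\le\omega_{t+1}-\omega_t\le\omega_t\phi_t/2$. Since $D_z\le1$,
$$D_{t+1}(\mathbf w^*,\mathbf w_{t+1})\le D_t(\mathbf w^*,\mathbf w_{t+1})+\tfrac12P_k[\omega_t\phi_t].$$
Consequently,
$$F(\mathbf w_{t+1})-F^*+QD(\mathbf w^*,\mathbf w_t)\le D_t(\mathbf w^*,\mathbf w_t)-D_{t+1}(\mathbf w^*,\mathbf w_{t+1})+Q\phi_t-\tfrac12P_k[\omega_t\phi_t]+\eta .$$
Sum over $t$, drop the term $-D_{n+1}(\mathbf w^*,\mathbf w_{n+1})\le0$, and divide by $n$. ∎

**Proof of Lemma 2.** With $1/\infty=0$, we have $P_k[\omega_t\phi_t]\ge\nu[\omega_t\phi_t/r]$. The sum in the lemma is therefore at most
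$$\int\sum_t\phi_t\Big(1-\frac{\omega_t}{2r}\Big)d\nu\ \le\ \int\sum_{t:\ \omega_t<2r}\phi_t\,d\nu .$$
Fix $z$. The inner sum is at most $n$. If it is nonempty, let $t^*$ be its last index. Then $4\lambda\prod_{t<t^*}(1+\phi_t/2)<2r$. Since $\log(1+x/2)\ge\frac25x$ on $[0,1]$,
$$\sum_{t\le t^*}\phi_t\le1+\tfrac52\log\frac r{2\lambda}\le\tfrac52\log\frac r\lambda .\qquad∎$$

## B Proof of Theorem 1

**Rounds.** Consider a trial in stage $s$, with $\lambda=m/\kappa(\Delta)$ and $n=16m$. Lemma 2 with $\nu=Q$, together with (2.1), gives
$$\Gamma\le\mathbb E\min\Big\{1,\frac1m\log_+\frac{\rho\,\kappa(\Delta)}m\Big\}.$$
For the unweighted variant,
$$\Gamma\le Q(r_k>2\lambda)\le\Pr(\rho\,\kappa(\Delta)>m).$$
Both bounds are nonincreasing in $m$. From here on the two cases are identical, with $N_0$ in place of $N$.

The stage ends at some $m<2N(\Delta)$, after fewer than $64N(\Delta)$ iterations in total. Each iteration takes two rounds, and one initial round supplies $F(\mathbf v_0)$ and $\nabla F(\mathbf v_0)$. Every $\Delta$ that is used exceeds $\epsilon/8$. The total is at most $1+128\,\mathcal R(\epsilon/8)\le129\,\mathcal R(\epsilon/8)$.

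**Accuracy.** We show by induction that, after stage $s$,
$$\mathbb E\big[F(\hat{\mathbf w})-F^*+QD(\mathbf w^*,\mathbf v_s)\big]\le2^{-s}. \tag{B.1}$$
Both terms are nonnegative. On entering stage $s$ we thus have $\mathbb E\,QD(\mathbf w^*,\mathbf v_{s-1})\le2^{1-s}=8\Delta$. For $s=1$ this follows from $D_z\le1$.

The leader is uniform and independent of $\mathbf v_{s-1}$. By (2.2) and Jensen's inequality,
$$\mathbb E\,P_kD(\mathbf w^*,\mathbf v_{s-1})\le\psi(8\Delta)\le8\Delta\,\kappa(\Delta).$$
The coefficient $4\lambda/n=1/(4\kappa(\Delta))$ in Lemma 1 is the same in every trial, so it does not matter which trial is accepted. The left side of (B.1) is therefore at most $2\Delta+\Delta+\Delta=2^{-s}$. In the last stage this is at most $\epsilon$.

**Local work.** Apply Lemma 1 to the first $t-1$ steps of a run. Its left side is nonnegative, so
$$\tfrac12\sum_{i<t}P_k[\omega_i\phi_i]\le4\lambda+2n .$$
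Hence $P_k\omega_t\le8\lambda+2n\le40m$. The curvature constant of $f_t$, that is, the best constant in the second inequality of Assumption 1 for this function, is then at most $40mL$.

For a convex function with curvature constant $C_f$, one of the first $T\ge2$ Frank–Wolfe iterates makes the left side of (3.1) at most $7C_f/(T+2)$ (Jaggi, 2013, Theorem 2). Each iterate needs one query, because $\omega_t$ is a function of values and gradients at earlier points of the list. Since $N$ is nonincreasing, $T=O(1+LN(\epsilon/8)/\epsilon)$ suffices. ∎

## C Proof of Theorem 2

The upper bounds follow from Theorem 1. In the constructions below, $z$ is the covariate and the label is constant, so all shifts are covariate shifts.

### C.1 A loss on a pruned tree

Take the complete $M$-ary tree with levels $0,\dots,J$. Let $\mathcal W$ be the probability simplex on its leaves, and let $\mathbf w(p)$ be the mass of the leaves below node $p$. Fix a hidden leaf $a$, with path $a_0,a_1,\dots,a_J=a$ from the root.

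An example $z=(S,\xi)$ consists of a set $S\subseteq[J]$ and a bit $\xi_c$ for each node $c$ whose level is in $S$. A node with bit 1 is *cut*. A node is *reachable* if neither it nor any ancestor is cut.

For $\gamma>0$, let $g$ be the convex function with
$$g(0)=0,\qquad g'(x)=\min\{1,(x-\gamma)_+/\gamma\}.$$
It is nonnegative, nondecreasing and 1-Lipschitz, and $g(x)\ge x-2\gamma$. Define
$$x_p(\mathbf w)=\sum_{c\text{ a cut child of }p}\mathbf w(c),\qquad \ell(\mathbf w,z)=\frac14\sum_{p\text{ reachable}}g\big(x_p(\mathbf w)\big).$$
The *null* example $S=\emptyset$ has zero loss.

A leaf is counted only at the parent of the first cut node on its path. Hence $\sum_{p\text{ reachable}}|x_p(\mathbf u)-x_p(\mathbf w)|\le2$. Since $0\le g'\le1$ and $g'$ is $1/\gamma$-Lipschitz,
$$D_z(\mathbf u,\mathbf w)\le\tfrac12,\qquad D_z(\mathbf w+\tau(\mathbf u-\mathbf w),\mathbf w)\le\frac{\tau^2}{2\gamma}. \tag{C.1}$$
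Neither bound depends on $M$.

Let $U_S$ be the law of $(S,\xi)$ with independent fair bits. Let $V_S$ be this law conditioned on no $a_j$ being cut. Then $V_S\le2^{|S|}U_S$.

### C.2 One level per round

Split the clients into two groups, each containing at least $K/3$ clients. Group 1 *owns* the odd levels and group 2 the even levels. In a *tree federation*, each $P_k$ and each $Q_k$ is a mixture of laws $U_S$, and of laws $V_S$ in which the group of $k$ owns all of $S$. The mixture weights do not depend on $a$ or $M$.

In the mixture $Q$, let $m_j$ be the total weight of the components $V_S$ with $j\in S$. Let $b_j$ be the total weight of the components $U_S$ in which $S$ contains a level at least $j$.

**Lemma 3.** Suppose that $m_j\ge4b_j$ and $m_j\ge\mu>0$ for all $j\in[J]$, and put $\gamma=\mu/(64J)$. Let $R<J$ and $M\ge4(1+KTR^2/\gamma)$. For every protocol with $R$ rounds and budget $T$, some leaf $a$ gives $\mathbb EF(\hat{\mathbf w})-F^*\ge\mu/32$.

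**Proof.** *Leaving the hidden path is costly.* Let $e_j=\mathbf w(a_{j-1})-\mathbf w(a_j)$, so that $\sum_je_j=1-\mathbf w(a)$. Let $\mathbf 1_a$ be the vertex of $\mathcal W$ at $a$.

Under $V_S$, the loss at $\mathbf 1_a$ is zero. For $j\in S$, the node $a_{j-1}$ is reachable and $x_{a_{j-1}}(\mathbf w)$ has mean $e_j/2$. Thus
$$V_S\,\ell(\mathbf w,\cdot)\ge\frac14\sum_{j\in S}\Big(\frac{e_j}2-2\gamma\Big).$$

Now take any non-null example. If no $a_j$ is cut, the loss at $\mathbf 1_a$ is again zero. Otherwise, let $a_j$ be the first cut node on the path. The loss at $\mathbf 1_a$ is then $g(1)/4$, and the loss at $\mathbf w$ is at least $g(\mathbf w(a_j))/4$. In both cases,
$$\ell(\mathbf w,z)-\ell(\mathbf 1_a,z)\ge-\frac14\sum_{i\le\max S}e_i .$$

Use the first bound for the components $V_S$ and the second for the components $U_S$. This gives
$$F(\mathbf w)-F^*\ge F(\mathbf w)-F(\mathbf 1_a)\ge\sum_je_j\Big(\frac{m_j}8-\frac{b_j}4\Big)-J\gamma\ge\frac\mu{16}\big(1-\mathbf w(a)\big)-\frac\mu{64}. \tag{C.2}$$

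*What a query reveals.* A list *opens* node $p$ if one of its points has $\mathbf w(p)>\gamma$. Ancestors of opened nodes are opened, and one point opens at most $1/\gamma$ nodes per level. Call the children of opened nodes *exposed*.

If $p$ is not opened, both $g$ and $g'$ vanish at $x_p(\mathbf w)$ for every listed $\mathbf w$. So the values and gradients on the list depend on $z$ only through $S$ and the exposed bits. The local ratio $dQ_k/dP_k$ depends only on $S$ and on the bits $\xi_{a_j}$ at levels that $k$ owns.

In every mixture component the bits are independent, and they are fair except possibly at these nodes $a_j$. The oracle's answer is therefore a fixed function of the list and of the set
$$\mathcal E=\{a_j:\ a_j\text{ is exposed and the group of }k\text{ owns level }j\}.$$
This function is defined for any set of exposed nodes with at most one node per owned level: at an owned level missing from the set, the bit of $a_j$ is treated as unexposed.

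*The path stays hidden.* Draw $a$ uniformly and fix the protocol's random seed. Define a reference run in which, during round $t$, the oracle deletes from $\mathcal E$ all $a_j$ with $j>t$. By induction, everything in this run up to the end of round $t$ is a function of $a_t$.

Fix a client and a round $t$. Put $i=t$ if the client owns level $t$, and $i=t-1$ otherwise. In the reference run, its list at the end of round $t$ is a function of $a_i$. A deletion affects one of its answers only if the list opens $a_{j-1}$ for some owned $j>t$. Such a $j$ is at least $i+2$, so the list must open $a_{i+1}$.

Given $a_i$, the node $a_{i+1}$ is uniform among $M$ children. The list has at most $TR$ points, so it opens $a_{i+1}$ with probability at most $TR/(\gamma M)$. By a union bound, the true and reference runs coincide except with probability $KTR^2/(\gamma M)$.

The reference output is a function of $a_R$, and $R<J$, so its expected mass on $a$ is at most $1/M$. In the true run, therefore,
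$$\mathbb E\,\hat{\mathbf w}(a)\le\frac{1+KTR^2/\gamma}M\le\frac14 .$$
By (C.2), the excess risk averaged over $a$ and the seed is at least $3\mu/64-\mu/64=\mu/32$. ∎

### C.3 Arranging the levels in stages

Let $\bar s$ be the largest integer with $2^{-\bar s}\ge2^{10}\epsilon$. If $\bar s<1$ there is nothing to prove. For $s\in[\bar s]$, put
$$\Delta_s=2^{-s},\qquad\kappa_s=\kappa(\Delta_s),\qquad\theta_s=\Delta_s/64,\qquad\pi_s=\tfrac16(2/3)^{\bar s-s}.$$
Let $\pi_0=1-\sum_{s\ge1}\pi_s$, which is at least $1/2$. Because $\kappa$ is nonincreasing,
$$\psi(\theta_s)\ge\Delta_s\kappa_s/64. \tag{C.3}$$

Let $N_s=N(\Delta_s)$ for the first lower bound, and $N_s=N_0(\Delta_s)$ for the second. Put $n_s=\lceil N_s/1024\rceil$. If $N_s=\infty$, take $n_s$ as large as desired. In every case,
$$n_s=1\quad\text{or}\quad512\,n_s<N_s. \tag{C.4}$$

Divide the levels into consecutive stages $s=1,\dots,\bar s$, where stage $s$ has $2n_s$ levels. Thus $J=2\sum_sn_s$. Let $S_{s,o}$ be the set of $n_s$ levels of stage $s$ owned by group $o$. In Sections C.4 and C.5 we choose

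- a mixture $U^s$ of laws $U_S$ with $S$ inside stage $s$;
- mixtures $V^{s,o}$ of laws $V_S$ with $S\subseteq S_{s,o}$, in which each level of $S_{s,o}$ belongs to $S$ with probability $\Delta_s$.

Writing $\delta_\emptyset$ for the point mass at the null example, a client in group $o$ receives
$$Q_k=\pi_0\delta_\emptyset+\sum_{s=1}^{\bar s}\pi_s\big[\theta_sU^s+(1-\theta_s)V^{s,o}\big],$$
$$P_k=\pi_0\delta_\emptyset+\sum_{s=1}^{\bar s}\pi_s\big[\psi(\theta_s)U^s+(1-\psi(\theta_s))V^{s,o}\big].$$

**The federation is hard.** The sequence $\pi_s\Delta_s$ is geometric with ratio $3/4$. For a level $j$ in stage $s$,
$$m_j\ge\tfrac13(1-\theta_s)\pi_s\Delta_s\ge\frac{\pi_s\Delta_s}4,\qquad b_j\le\sum_{s'\ge s}\pi_{s'}\theta_{s'}\le\frac{\pi_s\Delta_s}{16}.$$
Lemma 3 applies with $\mu=2^{-\bar s}/24$, and $\mu/32=2^{-\bar s}/768>\epsilon$. Take $L=2/\gamma$, which does not depend on $T$ or $M$. For every finite $T$ and large enough $M$, no protocol succeeds with fewer than $J$ rounds. We have $J\ge2^{-9}\sum_sN_s$, or $J$ is arbitrarily large if some $N_s$ is infinite. It remains to make the federation obey the profile.

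**Condition (2.2).** Let $f$ take values in $[0,1]$, and put $x=U^sf$ and $y=V^{s,o}f$. Consider the pair of test and training means of $f$ in the $s$-th bracket. If $x\le y$, the training mean is at most the test mean. Otherwise the pair equals
$$y\,(1,1)+(x-y)\,(\theta_s,\psi(\theta_s))+(1-x)\,(0,0).$$
In both cases it lies in the convex region on or below the graph of $\psi$. So does the pair for $\delta_\emptyset$, and hence so does the mixture $(Q_kf,P_kf)$. This argument works for any probability laws in place of $U^s$ and $V^{s,o}$.

**Condition (2.1).** The condition is trivial for $t<512$. The null example has $r_k\le2$, because $\pi_0\ge1/2$. Let $Q^s$ be the average over clients of the $s$-th bracket of $Q_k$. Since $\sum_{s\ge1}\pi_s\le1/2$, it suffices to prove, for each $s$ and $k$, that
$$Q^s(r_k>t)\le2\Pr(\rho>t)\qquad(t\ge2). \tag{C.5}$$
Different stages have no non-null example in common. We therefore fix a stage and drop the index $s$ from $n,\Delta,\kappa,\theta$ and $S_{s,o}$.

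### C.4 General protocols

Draw $\varrho$ with the law of $\rho$, and put
$$h=\min\Big\{n,\ \Big\lfloor\log_2\frac{\varrho\,\kappa}{256\,n}\Big\rfloor_+\Big\}.$$
We claim that $\mathbb Eh\ge n\Delta$. If $n=1$, then $h=1$ because $\varrho\ge512$. Otherwise $512n<N(\Delta)$ by (C.4). Since $\lfloor\log_2(2x)\rfloor\ge\log x$ for $x\ge1$, the definition of $N$ gives
$$\frac{\mathbb Eh}n\ge\mathbb E\min\Big\{1,\frac1{512n}\log_+\frac{\rho\,\kappa}{512n}\Big\}>\Delta .$$

Replace $h$ by zero with a suitable probability, independently of $\varrho$, so that $\mathbb Eh=n\Delta$. Let $\alpha=\Pr(h\ge1)$. Then $\Delta\le\alpha\le n\Delta$.

To sample from $V^{s,o}$, draw $(\varrho,h)$, choose a uniform $h$-element subset $S$ of $S_o$, and sample from $V_S$. Each level of $S_o$ is included with probability $\Delta$, as required. To sample from $U^s$, draw $(\varrho,h)$ conditioned on $h\ge1$, choose $o$ by a fair coin, choose $S$ in the same way, and sample from $U_S$.

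For a non-null example $z=(S,\xi)$ of this stage, we have $V^{s,o}(z)\le2\alpha\,2^{|S|}U^s(z)$. By (C.3),
$$r_k(z)\le\frac{\theta+2\alpha\,2^{|S|}}{\psi(\theta)}\le1+\frac{128\,n}{\kappa}\,2^{|S|}.$$
The value $\varrho$ from which $z$ was generated satisfies $2^{|S|}\le\varrho\kappa/(256n)$. Hence $r_k(z)\le1+\varrho/2\le\varrho$. For $t\ge2$ it follows that
$$Q^s(r_k>t)\le\Big(\frac\theta\alpha+1\Big)\Pr(\rho>t)\le2\Pr(\rho>t).$$
This is (C.5), and it proves the lower bound on $R^*(\epsilon)$.

### C.5 Unweighted protocols

Take
$$V^{s,o}=\Delta V_{S_o}+(1-\Delta)\delta_\emptyset,\qquad U^s=\frac1{2n}\sum_{j\in S_1\cup S_2}U_{\{j\}}.$$
This tree federation is hard, but it may violate (2.1). We replace it by a federation with the same local risks and smaller ratios. An unweighted protocol receives identical answers on the two, and $F$ is unchanged.

Define the convex functions
$$H_o(\mathbf w)=V_{S_o}\ell(\mathbf w,\cdot),\qquad A_o(\mathbf w)=\sum_{j\in S_o}U_{\{j\}}\ell(\mathbf w,\cdot).$$
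Both are combinations of the convex terms $\frac14\,2^{-M}g(x_p(\mathbf w))$. There is one such term for each node $p$ whose children lie at a level of $S_o$, and each pattern of bits on these children.

In $A_o$, every coefficient is 1. In $H_o$, the coefficient is the probability that $p$ is reachable times the density of the pattern relative to fair bits, so it lies in $[0,2]$. Therefore
$$G_o=\frac{2A_o-H_o}{2n-1}$$
is convex. Its linearization error is at most $2/(2n-1)$ times that of $A_o$. By (C.1), both $H_o$ and $G_o$ satisfy Assumption 1 with $L=2/\gamma$.

For this stage, introduce four new examples whose losses are $H_1,H_2,G_1,G_2$. Replace $V_{S_o}$ by the point mass $\delta_{H_o}$, and replace $U^s$ by
$$\sum_{o=1}^2\Big(\frac1{4n}\,\delta_{H_o}+\frac{2n-1}{4n}\,\delta_{G_o}\Big).$$
The mean loss under this law is $(A_1+A_2)/(2n)$, as it was under $U^s$. All local risks are thus unchanged, and (2.2) still holds by the argument in Section C.3.

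At $G_o$, we have $r_k=\theta/\psi(\theta)\le1$. At $H_o$, (C.3) gives
$$r_k\le\frac{\theta/(4n)+\Delta}{\psi(\theta)/(4n)}\le t_0:=1+\frac{256\,n}\kappa .$$
The examples $H_1,H_2$ have total $Q^s$-mass at most $\theta+\Delta\le2\Delta$. So (C.5) follows once we show that $\Pr(\rho\ge t_0)\ge\Delta$.

If $n=1$, then $t_0\le257\le\rho$ always. Otherwise $512n<N_0(\Delta)$ by (C.4), so $\rho>512n/\kappa$ with probability greater than $\Delta$. On that event, $t_0\le1+\rho/2\le\rho$. This proves the lower bound on $R_0^*(\epsilon)$. ∎

## D Proofs of the corollaries

**Proof of Corollary 1.** First let $\rho\equiv B$. The condition defining $N(\Delta)$ is equivalent to $n\Delta\,e^{n\Delta}\ge B\psi(\Delta)$. The inverse of $x\mapsto xe^x$ on $[0,\infty)$ is within a constant factor of $y\mapsto\log(1+y)$. Hence
$$N(\Delta)\asymp\frac{\log(1+B\psi(\Delta))}\Delta,\qquad N_0(\Delta)=\lceil B\kappa(\Delta)\rceil. \tag{D.1}$$

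For $\psi\equiv1$, both dyadic sums are geometric, which gives the first row. For $\psi(x)=x$, the levels $\Delta\ge1/B$ contribute to $\mathcal R$ the order of their last term. Each level $\Delta<1/B$ contributes order $B$. Every level contributes order $B$ to $\mathcal R_0$. This gives the second row.

Now let $\Pr(\rho>t)=\min\{1,(B/t)^\beta\}$, and allow constants to depend on $B$ and $\beta$. Then $N_0(\Delta)\asymp\kappa(\Delta)\Delta^{-1/\beta}$. For $n\ge B$,
$$\mathbb E\min\Big\{1,\frac1n\log_+\frac\rho n\Big\}=\frac1n\int_0^n\Pr(\rho>ne^x)\,dx\asymp n^{-1-\beta}.$$
So $N(\Delta)\asymp\Delta^{-1/(1+\beta)}$ when $\psi(x)=x$. When $\psi\equiv1$, we have $N(\Delta)\le\lceil\mathbb E[\log\rho]/\Delta\rceil$, and $\rho\ge B$ together with (D.1) gives a matching lower bound. These four dyadic sums are geometric.

Finally, for $\epsilon\le2^{-11}$, replacing $\epsilon$ by $2^{10}\epsilon$ or $\epsilon/8$ changes each entry by at most a constant factor. Apply Theorem 2. ∎

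**Proof of Corollary 2.** (a) Since $x\log(1/x)\le1/e$, we have $Q\log_+r_k\le\mathrm{KL}(Q\|P_k)+1/e$. Convexity and Lemmas 1 and 2 give
$$F(\bar{\mathbf w})-F^*\le\frac{4+\frac52\big(\mathrm{KL}(Q\|P_k)+1/e\big)+1}n ,$$
which implies the claim.

(b) We use the following theorem of Li et al. (2001). For a class of $[0,1]$-valued functions with pseudo-dimension $d_{\mathcal D}$, a sample of size $O\big(\zeta^{-1}(d_{\mathcal D}\log(1/\zeta)+\log(1/\delta))\big)$ ensures, with probability at least $1-\delta$, that
$$|\hat Pf-Pf|\le\tfrac13(\hat Pf+Pf+\zeta)$$
for all $f$ in the class. Each of $\hat Pf$ and $Pf$ is then at most twice the other plus $\zeta$.

Apply this to $\mathcal D$ under each $Q_l$, and to $\{r_kf/B:f\in\mathcal D\}$ under $P_k$. Multiplying by a fixed nonnegative function does not increase the pseudo-dimension. By a union bound we may take
$$\zeta=C'\,\frac{d_{\mathcal D}\log n^{\rm tr}+\log(K/\delta)}{n^{\rm tr}}$$
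with $C'$ universal. If $B\zeta>1/2$, the claim follows from Lemma 1 and $\Gamma\le1$. Otherwise, for all $f\in\mathcal D$,
$$\hat Qf\le2P_k[r_kf]+\zeta\le4\hat P_k[r_kf]+3B\zeta,\qquad\hat P_kr_k\le3 .$$
Lemma 2, applied to the empirical run with $\nu=4r_k\hat P_k$, gives
$$\Gamma\le\frac{30\log(4B)}n+3B\zeta .$$
Lemma 1 for the empirical distributions and convexity of $\hat F$ complete the proof. ∎

## E Limitations

The characterization is a worst case over losses, domains and federations that obey a profile. The hard instances have dimension exponential in the number of rounds, so fewer rounds may suffice in low dimension, in Euclidean geometry, or for quadratic losses. The lower bounds concern protocols that access examples through the oracles of Definition 2, and do not cover the exchange of raw examples.

Theorems 1 and 2 assume exact oracles. Corollary 2(b) treats finite labelled samples, but we do not analyze the error of an estimated local ratio. We have not optimized the constants, we do not treat nonconvex losses, and we report no experiments.
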